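# THE PRICE OF NO MIXING IN SPARSE HUBER ADDITIVE AUTOREGRESSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sparse additive models for time series are usually analysed under mixing conditions, and slower rates have been read as the cost of removing them. We determine this cost for additive autoregressions with bounded total influence, any number of lags, and innovations that need not have a mean. Suppose that $s$ of $p$ components are active, each has smoothness $\alpha$, and one trajectory of length of order $T$ is observed. Over a polynomial range of $s$, the minimax squared error under the stationary law is of order

$$sT^{-\frac{2\alpha}{2\alpha+1}}+\frac{s^2\log p}{T}.$$

Compared with independent sampling, the smoothing term is unchanged and the selection term is multiplied by $s$. The upper bound also holds when the dynamics of the other series drift, and it contains no discrepancy term. It is attained by a Huber additive fit followed by a correction with signed, predictable weights. The proof shows that lagged values cannot be nearly additively dependent, however slowly the process mixes.

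## 1 INTRODUCTION

Additive autoregressions describe nonlinear dynamics by one curve for each lagged variable. This makes them useful for forecasting and for Granger causal discovery. For independent observations with a product design, the minimax rate of sparse additive regression is $sT^{-2\alpha/(2\alpha+1)}+s\log(p/s)/T$ (Raskutti et al., 2012). Extensions to time series rely on stationarity and mixing (Yang et al., 2018; Zhou & Raskutti, 2018).

Wang et al. (2022) introduced the sparse Huber additive model (SpHAM) to avoid these conditions. They state an $O(T^{-1/2})$ bound on the squared $L_2(\rho)$ error, where $\rho$ is the covariate law, and attribute the slower exponent to the absence of mixing. Some structure is needed for any such bound: the process with $X^t=X^1$ for all $t$ is stationary and reveals the regression function at only one point. Their motivating examples do have structure, since the covariates are lagged values of a noisy additive autoregression.

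We therefore ask what the absence of mixing actually costs in that setting. Our contributions are as follows.

- *Component estimation costs nothing extra.* The empirical design satisfies a restricted eigenvalue inequality whose constants do not depend on the numbers of series and lags (Theorem 1). A convex Huber estimator then recovers the components at the rate for independent data, from any initial condition (Theorem 2).
- *Function approximation costs a factor $s$ in the selection term.* A reweighted estimator attains $sT^{-2\alpha/(2\alpha+1)}+s^2\log p/T$ simultaneously under all admissible covariate laws (Theorem 3). No estimator does better, even for stationary models with one lag (Theorem 4).

**Related works**: The closest nonparametric result is that of Zhou & Raskutti (2018). It treats one lag, measures error in the empirical norm, and has a rate that depends on mixing coefficients. In parametric models, Hall et al. (2016) obtain eigenvalue bounds for one lag from conditional independence. Pandit et al. (2019) allow many lags, but assume a contraction condition and a lower bound on the spectral density. Linear Gaussian models admit special arguments (Basu & Michailidis, 2015; Ziemann, 2022). We replace mixing by a bound on total influence, which may be any constant.

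Several ingredients have precedents. Our penalty follows Koltchinskii & Yuan (2010) and Raskutti et al. (2012). Lemma 1 is related to variance lower bounds for Gibbs measures (Ginibre, 1967) and to interaction screening (Vuffray et al., 2016). We use Maurey's sampling argument, as in Oliveira (2016), and the random truncation of Rhee & Glynn (2015).

Our weights play the role of the discrepancy weights of Kuznetsov & Mohri (2020), and are made predictable as in Deshpande et al. (2018). The comparison over supports follows work on unions of convex sets (Cai & Low, 2004; Juditsky & Nemirovski, 2020). The order $s^2\log p/T$ is known for estimating the sum of a sparse vector (Cai & Low, 2004; Collier et al., 2017). Theorem 4 shows that slow mixing creates this problem inside ordinary regression, and Theorem 3 shows that it creates nothing worse.

Table 1: Guarantees for sparse additive time series models.

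| | Yang et al. | Zhou & Raskutti | SpHAM | This paper |
|---|---|---|---|---|
| Mixing assumed | Yes | Yes | No | No |
| Stationarity assumed | Yes | Yes | For the rate below | No |
| Heavy tails | No | No | Yes | Yes |
| Stated rate in $T$ | $T^{-2\alpha/(2\alpha+1)}$ | Depends on mixing | $T^{-1/2}$ | $T^{-2\alpha/(2\alpha+1)}$ |

Section 2 describes the model, Section 3 gives the estimators and results, and Section 4 concludes. The proofs are in Appendices A–E.

## 2 PRELIMINARY

Consider $d$ real series generated, for $t\ge 1-L$, by

$$Y_i^t=b_i^t+\sum_{k=1}^d\sum_{l=1}^L f^t_{ikl}(Y_k^{t-l})+\varepsilon_i^t. \tag{1}$$

The intercepts and components are deterministic and may change with $t$. The innovations are i.i.d. with a positive bounded density $q$. They are independent of the initial values, which are arbitrary. We call $v=(i,t)$ a *site* and abbreviate (1) as

$$Y_v=m_v+\varepsilon_v,\qquad m_v=b_v+\sum_u f_{vu}(Y_u).$$

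The target series $Y^t=Y_1^t$ has a time-invariant equation

$$Y^t=f^*(X^t)+\varepsilon^t,\qquad f^*(x)=b^*+\sum_{j=1}^p f_j^*(x_j).$$

Here $X_j^t=Y_{k_j}^{t-l_j}$ for $p\ge2$ distinct pairs $(k_j,l_j)$ with $1\le l_j\le L$. We observe $(X^t,Y^t)$ for $1\le t\le 2T$.

Fix any $\sigma>0$. The Huber loss is $\ell_\sigma(u)=u^2$ for $|u|\le\sigma$ and $2\sigma|u|-\sigma^2$ otherwise. Put $\psi=\ell_\sigma'$, so that $|\psi|\le2\sigma$. We centre the innovations by $\mathbb E\psi(\varepsilon)=0$, which only shifts the intercepts. The density $q$ is treated as known.

Components of the target lie in a Hilbert space $\mathcal H$ of bounded functions. For $g\in\mathcal H$ and $0<h\le1$, define

$$\|g\|^2=\mathbb Eg(\varepsilon)^2,\qquad N_h(g)=(\|g\|^2+h^2\|g\|_{\mathcal H}^2)^{1/2}.$$

An *additive function* is $G=b+\sum_jg_j(x_j)$ with $g_j\in\mathcal H$. Its support is $\{j:g_j\ne0\}$, and we write

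$$|G|_2^2=\sum_j\|g_j\|^2,\qquad \Omega_h(G)=\sum_jN_h(g_j).$$

Let $\mathcal F_s$ contain the additive functions with support of size at most $s$, with $\max_j\|g_j\|_{\mathcal H}\le1$ and $|b|+\sum_j\|g_j\|_\infty\le B$. We assume $f^*\in\mathcal F_s$, where $1\le s\le p$.

## 3 METHOD

### 3.1 A SPARSE HUBER ADDITIVE ESTIMATOR

For $0<\delta<1/10$, put

$$r=T^{-\frac{\alpha}{2\alpha+1}}+\sqrt{\frac{\log(p/\delta)}{T}}.$$

The first half of the sample is used in the convex program

$$\hat f\in\arg\min_{f\in\mathcal F_p}\Big\{\frac1T\sum_{t=1}^T\ell_\sigma(Y^t-f(X^t))+\lambda\Omega_r(f)\Big\},\qquad\lambda=C_0r, \tag{2}$$

where $C_0$ is a sufficiently large constant. Unlike SpHAM, which penalizes kernel coefficients, (2) penalizes function norms.

### 3.2 THEORETICAL ANALYSIS

**Assumption 1.** *For all sites, $|b_v|+\sum_u\|f_{vu}\|_\infty\le B$ and $\sum_v\|f_{vu}\|_\infty\le B$.*

No contraction is required. The equations of the other series need not be sparse or smooth.

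**Assumption 2.** *The derivative of $\varphi=\log\bar q$ is bounded by $\kappa$ and is $\kappa$-Lipschitz, where either*

*(a) $\bar q=q$; or*

*(b) all $f_{vu}$ and all elements of $\mathcal H$ are $2\pi$-periodic, and $\bar q$ is the density of $\varepsilon$ modulo $2\pi$.*

Case (a) includes logistic and all Student innovations, among them Cauchy. Case (b) also includes Gaussian innovations. Both simulated examples of Wang et al. (2022) have sinusoidal components.

**Assumption 3.** *There are $\alpha>1/2$ and $A\ge1$ such that, for every $u>0$, the unit ball of $\mathcal H$ contains a sup-norm $u$-net of size at most $\exp(Au^{-1/\alpha})$. Moreover, every $g\in\mathcal H$ satisfies*

$$\|g\|_\infty\le A\|g\|^{1-\frac1{2\alpha}}\|g\|_{\mathcal H}^{\frac1{2\alpha}},\qquad \|g\|^2\le A\operatorname{Var}g(\varepsilon).$$

This holds for Sobolev functions of order $\alpha$ that vanish outside a fixed interval, and for periodic Sobolev functions with zero integral. The entropy bound is due to Birman & Solomjak (1967), and the first inequality is that of Gagliardo–Nirenberg. Assumption 3 implies

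$$\|g\|_\infty\le Ah^{-1/(2\alpha)}N_h(g). \tag{3}$$

Below, $c,C>0$ depend only on $q,\kappa,\sigma,B,A,\alpha$ and the fixed tuning constants. They never depend on $d,L,p,s,T,\delta$ or the initial values.

#### 3.2.1 Component estimation without mixing

Let $\mathcal T\subset\{1,\dots,2T\}$ be a fixed set of $n$ times, and write $\operatorname{av}$ for the average over $\mathcal T$. For $G=b+\sum_jg_j$, define

$$Q(G)=\operatorname{av}\,\mathbf 1\{|\varepsilon^t|\le\sigma/2\}\,G(X^t)^2,$$

$$W_h(G)=|b|+\Omega_h(G),\qquad M_h(G)=|b|+\sum_j(\|g_j\|_\infty+h\|g_j\|_{\mathcal H}).$$

**Theorem 1.** *Let Assumptions 1–3 hold. Put $\tau^2=(h^{-1/\alpha}+\log(p/\delta))/n$, and suppose $\tau\le ch^{1/(2\alpha)}$. With probability at least $1-4\delta$, for all $j$, all $g\in\mathcal H$ and all additive $G$,*

$$\operatorname{av}\,g(X_j^t)^2\le CN_h(g)^2, \tag{4}$$

$$Q(G)\ge c|G|_2^2-C\tau M_h(G)W_h(G), \tag{5}$$

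$$|b|\le C\big(\sqrt{Q(G)}+\Omega_h(G)\big), \tag{6}$$

$$|\operatorname{av}\,\psi(\varepsilon^t)G(X^t)|\le C\tau W_h(G). \tag{7}$$

The main assertion is (5). It is one-sided, because without mixing $Q(G)$ need not be close to its expectation.

**Theorem 2.** *Let Assumptions 1–3 hold and $sr\le c$. With probability at least $1-4\delta$,*

$$\sum_j\|\hat f_j-f_j^*\|^2\le Csr^2,\qquad W_r(\hat f-f^*)\le Csr.$$

**Remark 1.** *Thresholding $\|\hat f_j\|$ therefore identifies the active lagged variables whenever their components have norm above a large multiple of $\sqrt s\,r$.*

#### 3.2.2 Function approximation for stationary and non-stationary series

Let $\mathcal R$ be the set of laws of $X^t$, for any $t\ge1$, under any model (1) satisfying Assumptions 1–2 with the given $q$ and $B$. It contains the stationary law, if there is one, and the covariate law at every future time under admissible drift. Lemma 4 below and Theorem 2 give

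$$\sup_{\rho\in\mathcal R}\|\hat f-f^*\|_{L_2(\rho)}^2\le Cs^2r^2.$$

This multiplies both terms of the usual rate by $s$. To remove the factor from the smoothing term, we correct the fit through the functionals

$$e_m(G)=b+\sum_j\mathbb Eg_j(m_j+\varepsilon),\qquad m\in[-B,B]^p.$$

Let $f^\circ$ retain the intercept of $\hat f$ and its $s$ components of largest norm $\|\cdot\|$. The constants $C_1,C_2$ below are sufficiently large.

**Step A: predictable weights.** Put $h=r/\sqrt s$. Divide the times $T+1,\dots,2T$ into $R=\lceil s^{3/2}\rceil$ consecutive blocks of length $n=\lfloor T/R\rfloor$, discarding the remainder.

For each $S$ with $|S|\le3s$, give the additive functions supported in $S$ the Hilbert norm

$$\|G\|_S^2=b^2/s+\sum_{j\in S}N_h(g_j)^2.$$

With $\operatorname{av}_i$ denoting the average over block $i$, define an operator $\Gamma_i$ by

$$\langle G,\Gamma_iG'\rangle_S=\operatorname{av}_iG(X^t)G'(X^t)+h^2\sum_{j\in S}\langle g_j,g_j'\rangle_{\mathcal H}.$$

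For each $m$ in a grid of mesh $1/s$ in $[-B,B]^S$, let $e$ represent $e_m$ in this space. Set

$$\theta_1=0,\qquad\theta_{i+1}=\theta_i+\eta(e-\Gamma_i\theta_i),\qquad\eta=\frac1{2C_2s}. \tag{8}$$

The weight of a time $t$ in block $i$ is $w_t=\theta_i(X^t)$. It is determined before $\varepsilon^t$ is drawn.

**Step B: correction.** With $\gamma=2\mathbb P(|\varepsilon|\le\sigma)$, compute

$$\hat e_{S,m}=\frac1{\gamma Rn}\sum_tw_t\,\psi(Y^t-f^\circ(X^t)).$$

Let

$$\mathcal C=\{f\in\mathcal F_s:\ |f-f^\circ|_2\le C_1\sqrt s\,r,\ |b-b^\circ|\le C_1sr\}.$$

Choose $\tilde f\in\mathcal C$ to minimize, to within $r$,

$$D(f)=\max_{S,m}|\hat e_{S,m}-e_m(f-f^\circ)|.$$

The maximum is over the pairs from Step A for which $S$ contains the supports of $f$ and $f^\circ$. If $\mathcal C$ is empty, set $\tilde f=f^\circ$.

**Theorem 3.** *Let Assumptions 1–3 hold and*

$$s^{4+1/\alpha}\,r^{2-1/\alpha}\le c. \tag{9}$$

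*With probability at least $1-9\delta$,*

$$\sup_{\rho\in\mathcal R}\|\tilde f-f^*\|_{L_2(\rho)}^2\le C\Big(sT^{-\frac{2\alpha}{2\alpha+1}}+\frac{s^2\log(p/\delta)}T\Big).$$

#### 3.2.3 A matching lower bound

**Theorem 4.** *Let $\mathcal H$ be the $2\pi$-periodic Sobolev space of order $\alpha$ with zero integral. Let $q$ be symmetric, and either Gaussian or as in Assumption 2(a). Suppose $\mathbb E\cos\varepsilon\ne0$ and $B\ge1+\pi/(2|\mathbb E\cos\varepsilon|)$. Let $p$ be large, and let*

$$(s\log p)^3\le T\le p,\qquad s\le T^{\alpha/(2\alpha+1)}.$$

*For every estimator $\check f$ there is a stationary, time-invariant model with $L=1$, satisfying Assumptions 1–3 and $f^*\in\mathcal F_s$, whose own covariate law $\rho$ satisfies*

$$\mathbb P\Big\{\|\check f-f^*\|_{L_2(\rho)}^2\ge c\Big(sT^{-\frac{2\alpha}{2\alpha+1}}+\frac{s^2\log p}T\Big)\Big\}\ge c.$$

For a small fixed $\delta$, Theorems 3–4 determine the minimax rate on their common range. Either term can dominate there. For example, the second dominates when $\alpha=3$, $p=T$ and $s\asymp T^{0.15}$. When $\log p\ge T^{1/(2\alpha+1)}$, the convex estimator (2) already matches the lower bound.

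**Remark 2.** *The hard process has two phases of equal stationary mass, and the trajectory stays in one of them. Each of $s$ weak effects is undetectable in that phase, but their means add up in the other. The family used for this term has log-cardinality $O(s\log p)$. With independent draws from the same $\rho$, it could be estimated at rate $s\log p/T$.*

## 4 CONCLUSION

In additive autoregressions with bounded influence, the absence of mixing changes neither the nonparametric exponent nor the rate for components. It multiplies the selection term of the $L_2(\rho)$ risk by the sparsity, and drift in the other series adds no further cost. Step B enumerates supports, so we do not claim that $\tilde f$ is computable in polynomial time. We also do not know whether condition (9) can be relaxed to $sr\le c$.

## A PROOF SKETCH

The law of the whole trajectory is a Gibbs measure with summable interactions. Under any such measure, additive functions have variance bounded below (Lemma 1). Tilting the law by a sum of squared additive functions preserves this structure, so the variance bound yields an exponential lower-tail bound (Lemma 2). Random coding makes the bound uniform (Lemma 3). This proves Theorem 1 and then Theorem 2.

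A change of covariate law acts on the error mainly through the functionals $e_m$ (Lemma 4). Theorem 1, applied to each block, shows that recursion (8) estimates all of them accurately. The lower bound hides one such functional in an unvisited phase.

In Appendices B–D we condition on the initial values. In case (b), covariates are read modulo $2\pi$. Let $\nu$ have density $\bar q$. Given the past, $Y_v$ has density $k_{m_v}$ with respect to $\nu$, where $k_m(y)=\bar q(y-m)/\bar q(y)$. For $|m|,|m'|\le B$,

$$k_m\le e^{\kappa B},\qquad|k_m-k_{m'}|\le C|m-m'|. \tag{10}$$

## B PROOF OF THEOREM 1

For a function $H$ of finitely many coordinates, let $J_{uv}(H)$ be the supremum of

$$|H(a,b)-H(a',b)-H(a,b')+H(a',b')|.$$

The displayed arguments are coordinates $u\neq v$. The others are held at common, arbitrary values.

**Lemma 1.** *Let $P$ have density proportional to $e^H$ with respect to a finite product of copies of $\nu$. Suppose $H$ has oscillation at most $K$ in each coordinate, and $\sum_{v\ne u}J_{uv}(H)\le J$ for every $u$. Then, for bounded $g_u$,*

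$$\operatorname{Var}_P\Big(\sum_ug_u(y_u)\Big)\ge\frac{\sum_u\operatorname{Var}_\nu g_u}{e^K+e^J}.$$

*Proof.* Assume $\int g_u\,d\nu=0$. Let $p_u\ge e^{-K}$ be the conditional density of $y_u$ given all other coordinates, and put $Z_u=g_u(y_u)/p_u$. The conditional mean of $Z_u$ is zero. Hence

$$\operatorname{Cov}\Big(\sum_vg_v,Z_u\Big)=\|g_u\|^2,\qquad\mathbb EZ_u^2\le e^K\|g_u\|^2.$$

For $u\ne v$, condition on the remaining coordinates. Let $p(a,b)$ be the density of the pair, with marginals $p_1,p_2$. The conditional mean of $Z_uZ_v$ is

$$\iint g_u(a)g_v(b)\frac{p_1(a)p_2(b)}{p(a,b)}\,d\nu(a)\,d\nu(b).$$

The ratio of $p(a,b')p(a',b)$ to $p(a,b)p(a',b')$ lies in $[e^{-J_{uv}},e^{J_{uv}}]$. Integrating over $a',b'$ puts $p_1p_2/p$ in the same interval. Since the $g_u$ are centred,

$$|\mathbb EZ_uZ_v|\le(e^{J_{uv}}-1)\|g_u\|\|g_v\|.$$

Also $\sum_v(e^{J_{uv}}-1)\le e^J-1$. Therefore $\mathbb E(\sum_uZ_u)^2\le(e^K+e^J)\sum_u\|g_u\|^2$. Apply Cauchy–Schwarz to $\operatorname{Cov}(\sum_u g_u,\sum_u Z_u)=\sum_u\|g_u\|^2$. $\square$

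**Lemma 2.** *If $G$ is additive and $|b|+\sum_j\|g_j\|_\infty\le1$, then $\mathbb Ee^{-nQ(G)}\le e^{-cn|G|_2^2}$.*

*Proof.* The trajectory up to time $2T$ has log-density

$$H=\sum_v[\varphi(y_v-m_v)-\varphi(y_v)]$$

with respect to the product of $\nu$. Put $a_{vu}=2\|f_{vu}\|_\infty$. Term $v$ has oscillation at most $2\kappa B$ in $y_v$ and at most $\kappa a_{vu}$ in $y_u$. Its mixed difference is at most $2\kappa a_{vu}$ in $(y_u,y_v)$. Because $m_v$ is additive, its mixed difference in two other coordinates $(y_u,y_{u'})$ is at most $\kappa a_{vu}a_{vu'}$. By Assumption 1, Lemma 1 applies with $K=4\kappa B$ and $J=8\kappa B+4\kappa B^2$.

Let $V=\sum_{t\in\mathcal T}G(X^t)^2$. A given site occurs as coordinate $j$ of $X^t$ for at most one $t$. Thus $V$ has oscillation at most $4\sum_j\|g_j\|_\infty\le4$ in each site. Its mixed differences at a site sum to at most $8(\sum_j\|g_j\|_\infty)^2\le8$.

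Lemma 1 therefore applies to $H-zV$, uniformly for $0\le z\le1$. Write $\mathbb E_z$ for the tilted expectation. By Assumption 3,

$$-\frac{d}{dz}\log\mathbb Ee^{-zV}=\mathbb E_zV\ge\sum_{t\in\mathcal T}\operatorname{Var}_zG(X^t)\ge cn|G|_2^2.$$

Integration gives $\mathbb Ee^{-zV}\le e^{-czn|G|_2^2}$.

It remains to insert the indicators $\xi_t=\mathbf 1\{|\varepsilon^t|\le\sigma/2\}$. Let $\pi_0=\mathbb E\xi_t>0$. For $0\le x\le1$ we have $\mathbb Ee^{-2\xi_tx}\le e^{-\pi_0x/2}$. Since $G(X^t)$ is predictable, $\mathbb E\exp(-2nQ(G)+\pi_0V/2)\le1$. Cauchy–Schwarz now gives

$$\mathbb Ee^{-nQ(G)}\le(\mathbb Ee^{-\pi_0V/2})^{1/2}\le e^{-cn|G|_2^2}.\qquad\square$$

**Lemma 3.** *There is a countable set $\mathcal D\subset\mathcal H$, with lengths satisfying $\sum_{g'\in\mathcal D}e^{-\operatorname{len}(g')}\le1$, such that every $g$ with $N_h(g)\le\tau$ has a random code $\tilde g\in\mathcal D$ with*

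$$\mathbb E\tilde g=g,\qquad\mathbb E\|\tilde g-g\|_\infty^2\le C\tau^2,\qquad\mathbb E\operatorname{len}(\tilde g)\le Ch^{-1/\alpha}.$$

*Proof.* The ball of radius $\tau/h$ contains $g$. For $k\ge0$ it has a $\tau2^{-k}$-net of log-size at most $A(2^k/h)^{1/\alpha}$. Let $g^{(k)}$ be a nearest net point to $g$.

Choose $\beta\in(1/\alpha,2)$ and a random integer $K\ge0$ with $\mathbb P(K\ge k)=2^{-\beta k}$. Set

$$\tilde g=g^{(0)}+\sum_{k=1}^K2^{\beta k}(g^{(k)}-g^{(k-1)}).$$

This is pointwise unbiased. By Minkowski's inequality, its root mean square sup-norm error is at most $\tau+3\tau\sum_{k\ge1}2^{(\beta/2-1)k}\le C\tau$.

Give the tuple $(K,g^{(0)},\dots,g^{(K)})$ length $K+1+A\sum_{k\le K}(2^k/h)^{1/\alpha}$. Give each function the least length of a tuple producing it. The summability condition follows by counting tuples. The expected length is at most $Ch^{-1/\alpha}$ because $\beta>1/\alpha$. $\square$

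We treat the intercept as coordinate $0$, with $g_0=b$ and $N_h(g_0)=|b|$. A constant in $[-\tau,\tau]$ has an unbiased code in $\{\pm\tau\}$, of length $\log2$.

**Proof of Theorem 1.** We use four events, each of probability at least $1-\delta$.

*Inequality (4).* By homogeneity, take $N_h(g)\le h$. In an $h$-net of the unit ball, choose $g'$ with $\|g-g'\|_\infty\le h$. Then $\|g'\|\le2h$, and Assumption 3 gives $\|g'\|_\infty^2\le U:=Ch^{2-1/\alpha}$.

For a fixed net point with these bounds, (10) and $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb E\exp\Big(\sum_{t\in\mathcal T}g'(X_j^t)^2/U\Big)\le\exp(Cnh^2/U).$$

A union bound over the net and $j$ yields $\operatorname{av}g'(X_j^t)^2\le Ch^2+CU\tau^2\le Ch^2$. This proves (4).

*Inequality (6).* Since $\log(1/\delta)\le n\tau^2$ and $\tau$ is small, Hoeffding's inequality gives $\operatorname{av}\xi_t\ge\pi_0/2$. The triangle inequality for the seminorm $\sqrt Q$, together with (4), proves (6).

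*Inequality (7).* For a fixed code $g'$ and coordinate $j$, Hoeffding's lemma gives

$$\mathbb E\exp\sum_{t\in\mathcal T}\big[\psi(\varepsilon^t)g'(X_j^t)-2\sigma^2g'(X_j^t)^2\big]\le1.$$

With probability at least $1-\delta$, every such sum is at most $\operatorname{len}(g')+\log((p+1)/\delta)$. Given $N_h(g)\le\tau$, substitute its random code and average over the code. Lemma 3 and (4) give $\operatorname{av}\psi(\varepsilon^t)g(X_j^t)\le C\tau^2$. Apply this to $\pm g$, rescale, and sum over $j=0,\dots,p$.

*Inequality (5).* A *coded sum* is a nonempty finite sum of codes, each placed in some coordinate. Charge each summand its length plus $\log(2(p+1)/\delta)$. The sum of $e^{-\operatorname{len}}$ over all coded sums is then at most $\sum_{k\ge1}(\delta/2)^k\le\delta$.

Fix a large constant $M_0$. By Lemma 2 and a union bound, with probability at least $1-\delta$,

$$Q(\tilde G)\ge c|\tilde G|_2^2-M_0^2\operatorname{len}(\tilde G)/n \tag{11}$$

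for every coded sum whose summands have total sup-norm at most $M_0$.

Now take any $G$, normalized so that $M_h(G)=1$, and put $W=W_h(G)\le1$. If $W<\tau$, then $|G|_2^2\le\tau W$ and (5) is immediate. Otherwise let $k=\lceil W/\tau\rceil\le2W/\tau$.

Draw $k$ independent coordinates, choosing $j$ with probability $N_h(g_j)/W$. For each draw, independently code the function $Wg_j/(kN_h(g_j))$. Let $\tilde G$ be the resulting sum. Its summands are i.i.d. with mean $G/k$. Taking expectations over this sampling only, Lemma 3 and (4) give

$$\mathbb E\operatorname{av}(\tilde G-G)(X^t)^2\le C\tau W,\qquad\mathbb E|\tilde G-G|_2^2\le C\tau W,\qquad\mathbb E\operatorname{len}(\tilde G)\le Cn\tau W.$$

The expected total sup-norm is at most $1+Ck\tau\le C$. By Markov's inequality, some realization satisfies all four bounds with the constants multiplied by five. This determines $M_0$. For that realization, combine (11) with

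$$Q(G)\ge\tfrac12Q(\tilde G)-Q(\tilde G-G),\qquad|\tilde G|_2^2\ge\tfrac12|G|_2^2-|\tilde G-G|_2^2$$

to obtain (5). $\square$

## C PROOF OF THEOREM 2

Apply Theorem 1 with $\mathcal T=\{1,\dots,T\}$ and $h=r$. Then $\tau\le r$, and the hypothesis holds because $r$ is small. Write

$$G=\hat f-f^*,\qquad\Omega=\Omega_r(G),\qquad\Omega^*=\sum_{j\in\operatorname{supp}f^*}N_r(g_j).$$

The function $x\mapsto\ell_\sigma(\varepsilon-x)-\ell_\sigma(\varepsilon)+\psi(\varepsilon)x$ is convex, nonnegative and zero at $0$. It equals $x^2$ when $|\varepsilon|,|x|\le\sigma/2$. It is therefore at least $cx^2$ when $|\varepsilon|\le\sigma/2$ and $|x|\le2B$. Optimality in (2), followed by (7) and (6), gives

$$cQ(G)\le Cr\big(\Omega+\sqrt{Q(G)}\big)+\lambda(2\Omega^*-\Omega).$$

For large $C_0$, this implies

$$Q(G)+r\Omega\le C(r\Omega^*+r^2). \tag{12}$$

The constraints give $\Omega^*\le\min\{2B,\sqrt s|G|_2\}+2sr$. In particular, $M_r(G)\le2B+\Omega\le C$. Now (5), (6) and (12) yield

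$$|G|_2^2\le C(r\sqrt s|G|_2+sr^2).$$

Thus $|G|_2\le C\sqrt s\,r$. Substitution in (12) and (6) gives $\Omega+|b|\le Csr$. $\square$

## D PROOF OF THEOREM 3

**Lemma 4.** *For every additive $G$ and every $\rho\in\mathcal R$,*

$$\|G\|_{L_2(\rho)}\le C|G|_2+\sup_{m\in[-B,B]^p}|e_m(G)|.$$

*Proof.* Let $m_j\in[-B,B]$ be the random location $m_v$ at the site of $X_j$. Then

$$G(X)=e_m(G)+\sum_j\Big[g_j(X_j)-\int g_jk_{m_j}\,d\nu\Big].$$

When the sites are ordered by time, with ties broken arbitrarily, the brackets are martingale differences. By (10), their second moments are at most $C\|g_j\|^2$. $\square$

Condition (9) implies $sr\le\sqrt c$ and $R\le T$. Hence Theorem 2 applies and $Rn\ge T/2$. Put $\Delta=f^*-f^\circ$. Since $f^\circ$ is a best $s$-term approximation of $\hat f$, Theorem 2 gives

$$|\Delta|_2\le C\sqrt s\,r,\qquad|b^*-b^\circ|\le Csr,\qquad\sum_j\|\Delta_j\|_{\mathcal H}^2\le8s. \tag{13}$$

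In particular, $f^*\in\mathcal C$.

### D.1 THE BLOCK OPERATORS

Apply Theorem 1 to every block, with $h=r/\sqrt s$ and confidence parameter $\delta/R$. We have $r^{-1/\alpha}\le Tr^2$ and $\log(pR/\delta)\le CTr^2$. Hence

$$s^2\tau^2h^{-1/\alpha}\le Cs^{7/2+1/\alpha}r^{2-1/\alpha}. \tag{14}$$

By (9), this is as small as required. In particular, the hypothesis of Theorem 1 holds.

For $G$ supported in $S$, we have $W_h(G)\le C\sqrt s\|G\|_S$. By (3), $M_h(G)\le Ch^{-1/(2\alpha)}W_h(G)$. Inequalities (5) and (6) therefore imply

$$\|G\|_S^2\le C\langle G,\Gamma_iG\rangle_S+Cs\tau h^{-1/(2\alpha)}\|G\|_S^2.$$

The last term can be absorbed by (14). Inequality (4) supplies an upper bound. Thus, with probability at least $1-4\delta$, simultaneously for all $i$ and $S$,

$$c\,\mathrm{Id}\preceq\Gamma_i\preceq C_2s\,\mathrm{Id}. \tag{15}$$

### D.2 SIZE AND BIAS OF THE WEIGHTS

By (10), $\|e\|_S\le C\sqrt s$. Equations (8) and (15) give

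$$\|\theta_{i+1}\|_S\le(1-c\eta)\|\theta_i\|_S+\eta\|e\|_S,$$

so $\|\theta_i\|_S\le C\sqrt s$ for all $i$. Expanding the square in (8) and using $2\eta\|\Gamma_i\|\le1$ gives

$$\|\theta_{i+1}\|_S^2\le\|\theta_i\|_S^2-\eta\langle\theta_i,\Gamma_i\theta_i\rangle_S+C\eta s.$$

From now on, $\operatorname{av}$ averages over all $Rn$ times. Summing the last inequality yields

$$\operatorname{av}w_t^2\le Cs. \tag{16}$$

Suppose $S$ contains the supports of $f^*$ and $f^\circ$. Then $\|\Delta\|_S\le C\sqrt s\,r$ by (13). Summing (8) and pairing with $\Delta$ gives

$$e_m(\Delta)-\operatorname{av}w_t\Delta(X^t)=\frac{\langle\theta_{R+1},\Delta\rangle_S}{\eta R}+\frac{h^2}R\sum_{i,j}\langle\theta_{i,j},\Delta_j\rangle_{\mathcal H}.$$

The first term has absolute value at most $Cs^2r/R$. The second has absolute value at most $h\sqrt{8s}\max_i\|\theta_i\|_S$. Therefore

$$|e_m(\Delta)-\operatorname{av}w_t\Delta(X^t)|\le C\sqrt s\,r. \tag{17}$$

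### D.3 THE HUBER SCORE

Let $\Psi(x)=\mathbb E\psi(\varepsilon+x)$. Then $\Psi(0)=0$ and $\Psi'(x)=2\mathbb P(|\varepsilon+x|\le\sigma)$. Since $q$ is bounded, $|\Psi(x)-\gamma x|\le Cx^2$.

Inequality (3) at resolution $r$, together with (13), gives $\|\Delta\|_\infty\le Csr^{1-1/(2\alpha)}$. Inequality (15) gives $\operatorname{av}\Delta(X^t)^2\le Cs^2r^2$. By Cauchy–Schwarz, (16) and (9),

$$\operatorname{av}|w_t|\Delta(X^t)^2\le C\sqrt s\,r\cdot s^2r^{1-1/(2\alpha)}\le C\sqrt s\,r. \tag{18}$$

The function $\Delta$ is determined by time $T$. Hence, for $t>T$,

$$\zeta_t=\psi(\varepsilon^t+\Delta(X^t))-\Psi(\Delta(X^t))$$

is a martingale difference with conditional range at most $4\sigma$. The weights are predictable. For each pair $(S,m)$ and each real $z$, it follows that

$$\mathbb E\exp\Big(z\sum_tw_t\zeta_t-2\sigma^2z^2\sum_tw_t^2\Big)\le1.$$

There are at most $e^{Cs\log p}$ pairs. Take $z=\pm\sqrt{\log(p/\delta)/T}$, use a union bound, and then apply (16). Outside a further event of probability $\delta$, all pairs satisfy

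$$|\operatorname{av}w_t\zeta_t|\le Cs\sqrt{\log(p/\delta)/T}. \tag{19}$$

**Proof of Theorem 3.** Put $\omega=\sqrt s\,r+s\sqrt{\log(p/\delta)/T}$. Equations (17)–(19) give $D(f^*)\le C\omega$. Hence also $D(\tilde f)\le C\omega$.

Let $S$ be the union of the supports of $f^*$, $f^\circ$ and $\tilde f$. It is allowed in both maxima, so $|e_m(\tilde f-f^*)|\le C\omega$ at every grid point $m$. Both functions belong to $\mathcal C$, so $|\tilde f-f^*|_2\le C\sqrt s\,r$.

By (10), moving an arbitrary $m$ to the grid changes $e_m(\tilde f-f^*)$ by at most $Cs^{-1}\sum_j\|\tilde f_j-f_j^*\|\le Cr$. Lemma 4 now bounds the squared error by $C\omega^2$, which is the stated rate. The total failure probability is at most $9\delta$. $\square$

## E PROOF OF THEOREM 4

It suffices to prove the two terms separately. Let $I$ be the Fisher information of $q$. For $|x|,|x'|\le1$,

$$\Lambda(x,x'):=\int\frac{q(y-x)q(y-x')}{q(y)}\,dy\le1+Ixx'+C(|x|^3+|x'|^3). \tag{20}$$

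For Gaussian $q$, this follows from $\Lambda=e^{Ixx'}$. In case (a), use $\Lambda-1=\int(k_x-1)(k_{x'}-1)\,d\nu$ and the uniform expansion $k_x-1=-x\varphi'+O(x^2)$.

### E.1 A PROCESS WITH TWO PHASES

Put $\chi(y)=\sin y/\mathbb E\cos\varepsilon$, so that $\mathbb E\chi(m+\varepsilon)=\sin m$. Let the covariates be the first lags of $p$ auxiliary series, indexed so that

$$X_k^t=m_t+\varepsilon_{k,t},\qquad m_{t+1}=\frac{\pi}{2p}\sum_{k=1}^p\chi(X_k^t).$$

The target does not feed back into these series. Assumption 1 holds whenever $|b^*|+\sum_j\|f_j^*\|_\infty\le1$.

Since $m_t$ is bounded, Doeblin's condition gives a unique stationary law $\rho$. Uniqueness makes it invariant under a change of sign. Put $F(m)=(\pi/2)\sin m$. Hoeffding's inequality gives

$$\mathbb P(|m_{t+1}-F(m_t)|>u\mid m_t)\le2e^{-cpu^2}. \tag{21}$$

Define $U_\pm=\{m:|m\mp\pi/2|\le p^{-1/4}\}$.

**Lemma 5.** *For large $p$ and $T\le p$, the stationary process satisfies $\mathbb P(E)\ge1/3$, where $E=\{m_t\in U_+\text{ for }1\le t\le2T\}$.*

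*Proof.* We have $|F(m)-\pi/2|\le(\pi/4)(m-\pi/2)^2$. By (21), the probability of leaving either $U_+$ or $U_-$ in one step is at most $2e^{-c\sqrt p}$.

Next, put $u=p^{-1/3}$. Since $|F(m)|\ge\operatorname{dist}(m,\pi\mathbb Z)$, every state $m$ has a shift $|z|\le2u$ with $|F(m+z)|\ge2u$. If all $p$ innovations are shifted by $z$, then (21) gives $u\le|m_{t+1}|\le2$ with probability at least $1/2$. By Cauchy–Schwarz and (20), the unshifted probability is at least

$$\tfrac14\Lambda(z,z)^{-p}\ge\tfrac14e^{-Cp^{1/3}}.$$

Let $k$ be a sufficiently large multiple of $\lceil\log p\rceil$. With probability at least $1/2$, the next $k$ deviations in (21) are all at most $u/10$. While $u\le|m_t|\le1$, each such step multiplies $|m_t|$ by at least $1.2$, because $F(x)\ge1.3x$ on $[0,1]$. Once $|m_t|\in[1,2]$, it stays there, and $F$ at least halves its distance to $\pi/2$. The chain is therefore in $U_+\cup U_-$ after these steps.

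Let $\pi_*$ be the stationary mass outside $U_+\cup U_-$. We have shown that

$$\pi_*\le\big(1-\tfrac18e^{-Cp^{1/3}}\big)\pi_*+2(k+1)e^{-c\sqrt p}.$$

Hence $\pi_*\to0$. By symmetry, $\mathbb P(E)\ge(1-\pi_*)/2-4Te^{-c\sqrt p}\ge1/3$. $\square$

### E.2 THE SELECTION TERM

Let $a^2=c_1\log p/T$, with $c_1$ small. For $|S|=s$, define

$$f_S(x)=aV_S(x),\qquad V_S(x)=\sum_{k\in S}(\chi(x_k)-1).$$

Since $as\le\sqrt{c_1}$, these functions lie in $\mathcal F_s$ and have total sup-norm at most $1$. Let $L_S$ be the likelihood ratio of $f^*=f_S$ against $f^*=0$. Let $\bar L$ be its average over $S$.

Given the past and $m_t\in U_+$, the variables $\chi(X_k^t)-1$ are independent and bounded, with means of size at most $p^{-1/2}$. Conditionally,

$$\mathbb EV_SV_{S'}\le C|S\cap S'|+s^2/p,\qquad\mathbb E|V_S|^3\le Cs^{3/2}.$$

Integrate out the target innovations, apply (20), and condition successively in time. This gives

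$$\begin{aligned}\mathbb E_0[L_SL_{S'}\mathbf 1_E]&=\mathbb E\Big[\mathbf 1_E\prod_{t\le2T}\Lambda(f_S(X^t),f_{S'}(X^t))\Big]\\&\le\exp\big\{CTa^2(|S\cap S'|+s^2/p)+CTa^3s^{3/2}\big\}\\&\le Cp^{|S\cap S'|/3}.\end{aligned}$$

The last step uses $(s\log p)^3\le T\le p$ and the smallness of $c_1$.

For independent uniform $S,S'$, we have $\mathbb P(|S\cap S'|\ge k)\le\binom sk(s/p)^k$. Thus

$$\mathbb Ep^{|S\cap S'|/3}\le(1+sp^{-2/3})^s\le e,$$

and $\mathbb E_0[\bar L^2\mathbf 1_E]\le C$. The event $E$ involves only the auxiliary series, so $\mathbb E_0[\bar L\mathbf 1_E]=\mathbb P(E)\ge1/3$. By Cauchy–Schwarz,

$$\mathbb E_0\min(1,\bar L)\ge\frac{(\mathbb E_0[\bar L\mathbf 1_E])^2}{\mathbb E_0[\bar L\max(1,\bar L)\mathbf 1_E]}\ge c.$$

Every test of $0$ against the mixture therefore has total error probability at least $c$.

By symmetry, $\int f_S\,d\rho=-as$. The test that rejects when $|\int\check f\,d\rho|\ge as/2$ is correct whenever $\|\check f-f^*\|_{L_2(\rho)}<as/2$. Under one of these models, the squared error is consequently at least $a^2s^2/4=c_1s^2\log p/(4T)$ with probability at least $c$.

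### E.3 THE SMOOTHING TERM

This part is the standard hypercube argument. Let the auxiliary series be pure noise. The covariates are then independent, and their densities modulo $2\pi$ are bounded above and below.

Put $k=\lceil T^{1/(2\alpha+1)}\rceil$. Let $\phi_1,\dots,\phi_k$ be periodic, disjointly supported translates of a fixed smooth bump with zero integral, rescaled to width $1/k$. For $z\in\{0,1\}^{s\times k}$, define

$$f_z(x)=c_2k^{-\alpha}\sum_{j\le s}\sum_{i\le k}z_{ji}\phi_i(x_j).$$

For small $c_2$, each component has Sobolev norm at most $1$; noninteger orders follow by interpolation. The total sup-norm is at most $1$ because $s\le k^\alpha$.

By independence of the coordinates,

$$\|f_z-f_{z'}\|_{L_2(\rho)}^2\ge ck^{-2\alpha-1}\operatorname{Ham}(z,z').$$

By (20), neighbouring vertices have Kullback–Leibler divergence at most $CTk^{-2\alpha-1}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, under this divergence bound, every estimator of $z$ has expected Hamming error at least $csk$ at some vertex. Since the error is at most $sk$, it is at least $csk$ with probability at least $c$, after reducing $c$.

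Apply this to the vertex $\hat z$ whose function is nearest to $\check f$. It satisfies $\|f_{\hat z}-f_z\|_{L_2(\rho)}\le2\|\check f-f_z\|_{L_2(\rho)}$. The squared error of $\check f$ is therefore at least $csk^{-2\alpha}\ge csT^{-2\alpha/(2\alpha+1)}$ with probability at least $c$. $\square$
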